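\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\title[Sharp bounds for relative subgradients]{Sharp bounds for relative subgradients in optimality conditions and sum rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relative subgradients of Thinh, Chuong and Qin are bounded by the Lipschitz modulus relative to the constraint set. We determine how much this bound must be relaxed for their calculus to extend. Consider $m\ge2$ functions that are locally Lipschitz relative to a closed subset of a reflexive Banach space. At a local minimizer of their sum, the restricted functions have limiting subgradients that add up to zero and exceed the respective moduli by a factor of at most $2-2/m$. Every relative limiting subgradient of the sum splits in the same way with the factor $3-2/m$. Both factors are optimal over the class of reflexive spaces, already for linear functions on a hyperplane. For each closed convex set, we show that the best factor in the optimality condition equals a Fermat--Weber constant of the set. No subdifferential consistent with convex analysis can do better. The supremum of this factor over $m$ and over closed convex sets is the hyperplane projection constant of the space. In an infinite-dimensional $L_p$ with $1<p<\infty$, it equals Franchetti's constant and is needed already on the unit ball.
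\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions in nonsmooth optimization rest on two features of subgradients: they obey sum rules, and for Lipschitz functions they are bounded by the Lipschitz modulus; see, e.g., \cite{BZ05,Cla83,Mor06}. The second feature is lost when a function is Lipschitz only relative to a set $\Omega$. The subdifferential of its restriction to $\Omega$ then contains unbounded normal directions, and the usual qualification condition for the sum rule fails.

Several recent constructions restore boundedness by discarding most of the normal directions. The authors of \cite{MLYY21} project normals onto the tangent cone $T(x,\Omega)$. The authors of \cite{MWY} intersect them with $J(T(x,\Omega))$, where $J$ is the duality mapping; see also \cite{QTY23} for finite dimensions. Thinh, Chuong and Qin \cite{TCQ24} use this intersection to define a relative limiting subdifferential $\partial_\Omega f$ in reflexive spaces with suitably smooth and convex norms. Its elements are bounded by the relative Lipschitz modulus $\lip_\Omega f$ \cite[Lemma~3.1]{TCQ24}. On closed convex sets, they obtain a Fermat rule for a sum of \emph{two} functions, one of which need only be lower semicontinuous \cite[Theorem~4.1]{TCQ24}. They also obtain a sum rule under the assumption that the cones $J(T(x,\Omega))$ are convex \cite[Theorem~4.2]{TCQ24}, which is automatic in Hilbert spaces.

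This paper asks how far those two theorems can be extended, either for $\partial_\Omega$ or for some better construction. We study the problem
\begin{equation}\label{SP}\tag{SP$_m$}
\min\{f_1(x)+\dots+f_m(x)\mid x\in\Omega\},
\end{equation}
where $m\ge2$, $\Omega$ is a nonempty closed set in a reflexive Banach space $X$, and \emph{every} $f_i$ is locally Lipschitz relative to $\Omega$. Let $\partial_{\Omega,K}f(x)$ consist of the limiting subgradients of the restriction of $f$ to $\Omega$ whose norm is at most $K\lip_\Omega f(x)$. Thus $\partial_\Omega f\subset\partial_{\Omega,1}f$. Our results are as follows.
\begin{enumerate}
\item[(a)] Every local solution $\bar x$ of \eqref{SP} satisfies $0\in\sum_i\partial_{\Omega,K}f_i(\bar x)$ with $K=2-2/m$. Moreover, $\partial_\Omega(\sum_if_i)\subset\sum_i\partial_{\Omega,K}f_i$ with $K=3-2/m$. No convexity of $\Omega$ or of $J(T(x,\Omega))$ is needed. Neither constant can be lowered in the class of finite-dimensional $\ell_p$ spaces with $1<p<\infty$.
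\item[(b)] For a given closed \emph{convex} set, the best constant in the Fermat rule is exactly the Fermat--Weber constant $\sigma_m(\Omega)$ of Definition~\ref{def-sigma}. The lower bound holds for every notion of subgradient that satisfies the subgradient inequality for convex functions.
\item[(c)] If $\dim X\ge2$, the best constant that serves all $m$ and all closed convex sets is
\[
\lambda(X):=\sup_H\,\inf\{\|P\|\mid P\text{ is a linear projection of }X\text{ onto }H\},
\]
where $H$ runs over the closed hyperplanes through the origin. It is needed on every single bounded smooth convex body. For an infinite-dimensional $L_p$ with $1<p<\infty$ and $1/p+1/q=1$, it equals
\begin{equation}\label{Cp}
C_p:=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.
\end{equation}
\end{enumerate}
In particular, the number two in \cite[Theorem~4.1]{TCQ24} is a true threshold. In a non-Hilbert reflexive space of dimension at least three, no subdifferential as in (b) that is bounded by the Lipschitz modulus satisfies the Fermat rule for three summands on all closed convex sets.

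Let us mention the closest earlier work on the geometric side. The question of when a weighted sum of distances has a minimizer in the convex hull of the given points was studied in \cite{BFS02,Dur94,WH73}. This is the qualitative counterpart of $\sigma_m$, and the last assertion above uses the theorem of \cite{BFS02}. For finite Euclidean sets, the corresponding ratio was studied in \cite{FM00}. Projections onto hyperplanes were estimated in \cite{Boh38}, and the constant $C_p$ comes from the work of Franchetti \cite{Fra90} and Rolewicz \cite{Rol90} on hyperplanes of $L_p$. Our upper bounds use the classical ideas of exact penalization \cite{Cla83} and decoupling of variables \cite{BZ05}. To our knowledge, the sharp bounds for subgradients and their identification with these geometric constants are new.

The paper is organized as follows. Section~2 fixes the notation and recalls the tools we need. Section~3 introduces bounded relative subdifferentials and compares Fermat--Weber constants with projection constants. Section~4 proves the optimality conditions and the sum rule together with their sharpness. Section~5 evaluates the constants in classical spaces, and Section~6 lists what remains open.

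\section{Preliminaries and Tools}

Throughout, $X$ is a real reflexive Banach space with $\dim X\ge2$, and $\Omega\subset X$ is nonempty and closed. No smoothness or strict convexity of the norm is assumed. The spaces $\ell_p^n$ and $L_p$ in our examples have $1<p<\infty$, so they also satisfy the standing assumptions of \cite{TCQ24}. We write $q$ for the exponent conjugate to $p$, $e_i$ for the coordinate vectors and functionals, $\one:=(1,\dots,1)$, and $\B(x,r)$ for a closed ball.

For $f:\Omega\to\R$, let $f_\Omega$ equal $f$ on $\Omega$ and $\infty$ elsewhere. We call $\ell$ a \emph{modulus} of $f$ around $x\in\Omega$ if $f$ is $\ell$-Lipschitz on $\Omega\cap U$ for some neighborhood $U$ of $x$. If a modulus exists, $f$ is \emph{locally Lipschitz relative to $\Omega$} around $x$, and $\lip_\Omega f(x)$ is the infimum of the moduli. The cone $T(x,\Omega)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. The duality mapping is $J(v):=\{x^*\mid\langle x^*,v\rangle=\|v\|^2=\|x^*\|^2\}$.

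\begin{defi}
Let $g:X\to\R\cup\{\infty\}$ be finite at $x$, and let $\epsilon\ge0$.

(i) \cite{Mor06} The set $\widehat\partial_\epsilon g(x)$ consists of all $x^*\in X^*$ such that
\[
\limsup_{(u,r)\to(x,g(x)),\ r\ge g(u)}\frac{\langle x^*,u-x\rangle-(r-g(x))}{\|u-x\|+|r-g(x)|}\le\epsilon .
\]
For $\epsilon=0$, this is the Fr\'echet subdifferential $\widehat\partial g(x)$. The \emph{limiting subdifferential} $\partial g(x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial_{\epsilon_k}g(x_k)$ with $\epsilon_k\downarrow0$, $x_k\to x$ and $g(x_k)\to g(x)$.

(ii) \cite{TCQ24} For $f:\Omega\to\R$ and $x\in\Omega$, put
\[
\widehat\partial^\epsilon_\Omega f(x):=\widehat\partial_\epsilon f_\Omega(x)\cap J(T(x,\Omega)).
\]
The \emph{relative limiting subdifferential} $\partial_\Omega f(x)$ is defined like $\partial f_\Omega(x)$, but with $x_k^*\in\widehat\partial^{\epsilon_k}_\Omega f(x_k)$.
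\end{defi}

For convex $g$, both $\widehat\partial g$ and $\partial g$ agree with the subdifferential of convex analysis \cite[Theorem~1.93]{Mor06}. We use the fuzzy Fermat rule in the following form.

\begin{lem}[{\cite[Lemma~2.32]{Mor06}}]\label{fuzzy}
Let $W$ be a reflexive Banach space. Let $g:W\to\R\cup\{\infty\}$ be finite at $\bar w$ and lower semicontinuous around $\bar w$, and let $h:W\to\R$ be Lipschitz. If $\bar w$ is a local minimizer of $g+h$, then for each $\eta>0$ there are $w_1,w_2\in\B(\bar w,\eta)$, $w_1^*\in\widehat\partial g(w_1)$ and $w_2^*\in\widehat\partial h(w_2)$ with $\|w_1^*+w_2^*\|\le\eta$.
\end{lem}

The norm estimate in the next lemma is essentially \cite[Lemma~3.2]{MWY} and \cite[Lemma~3.1]{TCQ24}.

\begin{lem}\label{basic}
Let $\ell$ be a modulus of $f$ around $x\in\Omega$, and let $x^*\in\widehat\partial^\epsilon_\Omega f(x)$ with $\epsilon>0$. Put $\epsilon':=2\epsilon(1+\ell)$. Then $x$ is a local minimizer of $f-x^*+\epsilon'\|\cdot-x\|$ on $\Omega$, and $\|x^*\|\le\ell+\epsilon'$.
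\end{lem}

\begin{proof}
Taking $r=f(u)$ in the definition gives
\[
\langle x^*,u-x\rangle\le f(u)-f(x)+\epsilon'\|u-x\|\le(\ell+\epsilon')\|u-x\|
\]
for all $u\in\Omega$ near $x$. This proves the first assertion. It also gives $\langle x^*,v\rangle\le(\ell+\epsilon')\|v\|$ for all $v\in T(x,\Omega)$. Now choose $v\in T(x,\Omega)$ with $x^*\in J(v)$.
\end{proof}

\section{Bounded Relative Subdifferentials and Fermat--Weber Constants}

We begin with two notions. The first is used for upper bounds and the second for lower bounds.

\begin{defi}[Bounded relative subdifferentials]\label{def-K}
Let $K\ge1$.

(i) If $f$ is locally Lipschitz relative to $\Omega$ around $x\in\Omega$, we put
\[
\partial_{\Omega,K}f(x):=\{x^*\in\partial f_\Omega(x)\mid\|x^*\|\le K\lip_\Omega f(x)\}.
\]

(ii) Let $\Omega$ be convex. A \emph{$K$-bounded subdifferential on $\Omega$} is any rule $D$ that assigns a set $Df(x)\subset X^*$ to each convex Lipschitz function $f:X\to\R$ and each $x\in\Omega$, such that every $x^*\in Df(x)$ satisfies
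\[
\|x^*\|\le K\lip_\Omega f(x)\quad\text{and}\quad\langle x^*,u-x\rangle\le f(u)-f(x)\ \text{ for all }u\in\Omega .
\]
It satisfies the \emph{Fermat rule for $m$ summands} if $0\in\sum_{i=1}^mDf_i(\bar x)$ whenever the $f_i$ are convex and Lipschitz and $\bar x$ solves \eqref{SP}.
\end{defi}

\begin{remark}
Lemma~\ref{basic} and the weak lower semicontinuity of the norm give
\[
\partial_\Omega f(x)\subset\partial_{\Omega,1}f(x)\subset\partial_{\Omega,K}f(x)\subset\partial f_\Omega(x).
\]
On a convex set, $\partial_\Omega$ is therefore $1$-bounded and $\partial_{\Omega,K}$ is $K$-bounded.
\end{remark}

The following example shows why constants $K>1$ are needed.

\begin{exam}[\emph{Three or more summands}]\label{ex1}
Let $m\ge3$, $X:=\ell_p^m$, $\Omega:=\{x\mid x_1+\dots+x_m=0\}$ and $f_i(x):=x_i$. The origin solves \eqref{SP}, we have $\lip_\Omega f_i(0)\le1$, and $\partial(f_i)_\Omega(0)=e_i+\R\one$.

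(i) The modulus $\lip_\Omega f_i(0)$ is the least $\ell_q$ norm on this line. The least norm is attained only at $e_i-t\one$ with $t=1/(1+(m-1)^{p-1})$. This functional attains its norm on $\Omega$, so it lies in $J(\Omega)$. Hence $\partial_\Omega f_i(0)=\{e_i-t\one\}$ and
\[
\sum_{i=1}^m\partial_\Omega f_i(0)=\{(1-mt)\one\}.
\]
This vector is nonzero unless $p=2$. As $p\to\infty$, its norm tends to $m$, which is the trivial bound given by the triangle inequality.

(ii) Let $D$ be $K$-bounded and suppose that $0\in\sum_iDf_i(0)$. Then there are $e_i-t_i\one\in Df_i(0)$ with $\sum_it_i=1$. For an index with $t_i\ge1/m$, we have $\|e_i-t_i\one\|_1\ge1+(m-2)t_i\ge2-2/m$. Since $\|\cdot\|_q\ge m^{-1/p}\|\cdot\|_1$, it follows that
\begin{equation}\label{lower-F}
K\ge m^{-1/p}\,(2-2/m).
\end{equation}
\end{exam}

We now introduce the quantity that governs the Fermat rule.

\begin{defi}[Fermat--Weber constants]\label{def-sigma}
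Let $\sigma_m(\Omega)$ be the least $K\ge1$ such that
\[
\inf_{y\in\Omega}\sum_{i=1}^m\ell_i\|y-a_i\|\le K\sum_{i=1}^m\ell_i\|z-a_i\|
\]
for all $a_1,\dots,a_m\in\Omega$, all $\ell_1,\dots,\ell_m>0$ and all $z\in X$.
\end{defi}

Since points may be repeated, $\sigma_m(\Omega)$ is nondecreasing in $m$. It does not change when $\Omega$ is translated or dilated. Given $a_i$, $\ell_i$ and $z$, we write
\begin{equation}\label{not}
L:=\sum_i\ell_i,\qquad r_i:=\|z-a_i\|,\qquad S:=\sum_i\ell_ir_i .
\end{equation}
In the next proposition, the case $\theta=0$ of (i) is well known for equal weights, and (ii) is the bound of Fekete and Meijer \cite{FM00}. We include short proofs.

\begin{pro}\label{medoid}
Let $m\ge2$.

{\rm(i)} For $\theta\in\{0,1\}$ and any $a_i$, $\ell_i>0$ and $z$, there is an index $j$ such that
\[
\theta L\|a_j-z\|+\sum_i\ell_i\|a_j-a_i\|\le(2+\theta-2/m)\,S .
\]
In particular, $\sigma_m(\Omega)\le2-2/m$.

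{\rm(ii)} If $X$ is a Hilbert space, then $\sigma_m(\Omega)\le\sqrt2$.
\end{pro}

\begin{proof}
(i) Put $c:=1+\theta$ and $t_j:=\ell_j/L$. Using $\|a_j-a_i\|\le r_i+r_j$ for $i\ne j$, the left-hand side is at most $S+(c-2t_j)Lr_j$. If $c-2t_j\le0$ for some $j$, we are done. Otherwise, let $\mu:=\min_j(c-2t_j)Lr_j$. The function $t\mapsto t/(c-2t)$ is convex on $[0,c/2)$ and $\sum_jt_j=1$, so
\[
S=\sum_jt_jLr_j\ge\mu\sum_j\frac{t_j}{c-2t_j}\ge\frac{\mu}{c-2/m}.
\]
Thus $S+\mu\le(2+\theta-2/m)S$.

(ii) We may assume that $z=0$ and that all $r_i>0$, since otherwise $z\in\Omega$. With $w_i:=\ell_i/r_i$, we have
\[
\sum_{i,j}w_iw_j\|a_i-a_j\|^2=2S\sum_jw_j-2\Big\|\sum_iw_ia_i\Big\|^2 .
\]
Hence $\sum_iw_i\|a_i-a_j\|^2\le2S$ for some $j$. The Cauchy--Schwarz inequality then gives $\sum_i\ell_i\|a_i-a_j\|\le\sqrt2\,S$.
\end{proof}

For convex sets, the constants $\sigma_m$ are controlled by linear projections. A \emph{smooth convex body} is a closed convex set with nonempty interior that has exactly one supporting hyperplane at each boundary point.

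\begin{thm}\label{thm-hyp}
For every nonempty closed convex set $\Omega\subset X$ and every $m$, we have $\sigma_m(\Omega)\le\lambda(X)$. Moreover,
\[
\sup\{\sigma_m(\Omega)\mid m\ge2,\ \Omega\text{ closed and convex}\}=\lambda(X),
\]
and $\sup_m\sigma_m(\Omega)=\lambda(X)$ for every bounded smooth convex body $\Omega$.
\end{thm}

To prove this theorem, we first construct projections from the Fermat--Weber constants of a half-space.

\begin{lem}\label{halfspace}
Let $0\ne\nu\in X^*$, $H:=\ker\nu$ and $H^+:=\{x\mid\langle\nu,x\rangle\ge0\}$. For each $K>\sup_m\sigma_m(H^+)$, there is a linear projection of $X$ onto $H$ of norm at most $K$.
\end{lem}

\begin{proof}
Fix $z\notin H^+$. We claim that the weakly compact sets
\[
E_a:=H^+\cap\B(a,K\|z-a\|),\qquad a\in H,
\]
have the finite intersection property. Suppose that $E_{a_1}\cap\dots\cap E_{a_m}=\emptyset$. Then the open convex set
\[
\{t\in\R^m\mid\exists\,y\in H^+:\ t_i>\|y-a_i\|-K\|z-a_i\|\ \text{for all }i\}
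\]
does not contain the origin. This set is stable under increasing any coordinate. Separation therefore yields $\ell_i\ge0$, not all zero, such that
\[
\sum_i\ell_i\|y-a_i\|\ge K\sum_i\ell_i\|z-a_i\|>0\quad\text{for all }y\in H^+ .
\]
After discarding the zero weights, this contradicts the choice of $K$, which proves the claim.

Take $y\in\bigcap_{a\in H}E_a$, and let $y'$ be the point where the segment $[z,y]$ meets $H$. Each ball $\B(a,K\|z-a\|)$ contains $y$, and it contains $z$ because $K\ge1$. So it contains $y'$. Define the linear projection $P$ onto $H$ by $Pz:=y'$. Then
\[
\|P(z-a)\|=\|y'-a\|\le K\|z-a\|\quad\text{for all }a\in H .
\]
Every vector outside $H$ is a multiple of some $z-a$, and $P$ is the identity on $H$. Hence $\|P\|\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hyp}]
Let $a_i\in\Omega$, $\ell_i>0$ and $z\in X$, and put $U(x):=\sum_i\ell_i\|x-a_i\|$. By reflexivity, $U$ attains its minimum on $\Omega$. After a translation, we may assume that it does so at $0$. We must show that $U(0)\le\lambda(X)U(z)$. Since $\lambda(X)\ge1$, we may assume that $U(z)<U(0)$.

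By the convex sum rule, there is $\nu\in\partial U(0)$ that is nonnegative on $\Omega$. Then $\langle\nu,z\rangle\le U(z)-U(0)<0$, and $U\ge U(0)$ on $H:=\ker\nu$. As $\langle\nu,a_i\rangle\ge0$, the segment $[z,a_i]$ meets $H$ at a point $b_i$. For any linear projection $P$ onto $H$,
\[
\|Pz-a_i\|\le\|P(z-b_i)\|+\|b_i-a_i\|\le\|P\|\,\|z-a_i\| .
\]
Consequently $U(0)\le U(Pz)\le\|P\|\,U(z)$, which proves that $\sigma_m(\Omega)\le\lambda(X)$. The reverse inequality for the supremum follows from Lemma~\ref{halfspace}.

Now let $\Omega$ be a bounded smooth convex body and let $0\ne\nu\in X^*$. After a translation, $\nu$ attains its minimum over $\Omega$ at $0\in\Omega$. The sets $t\Omega$, $t>0$, increase with $t$ and lie in $H^+$. We claim that they cover the interior of $H^+$. Otherwise, we could separate some $w$ with $\langle\nu,w\rangle>0$ from the open convex cone $\bigcup_{t>0}t\operatorname{int}\Omega$. This would give a nonzero functional that is nonnegative on $\Omega$ and nonpositive at $w$. It would define a second supporting hyperplane at $0$, which is impossible.

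Thus any $m$ interior points of $H^+$ lie in some $t\Omega\subset H^+$, and $\sigma_m(t\Omega)=\sigma_m(\Omega)$. Both sides of the inequality in Definition~\ref{def-sigma} are continuous in the $a_i$, so $\sigma_m(H^+)\le\sigma_m(\Omega)$. Since $\nu$ was arbitrary, Lemma~\ref{halfspace} gives $\lambda(X)\le\sup_m\sigma_m(\Omega)$.
\end{proof}

\section{Optimality Conditions and Sum Rules with Sharp Constants}

We first state the Fermat rule for problem \eqref{SP} together with the matching lower bound.

\begin{thm}\label{thm-F}
Let $\Omega\subset X$ be nonempty and closed, and let $m\ge2$.

{\rm(i)} Let $\bar x$ be a local solution of \eqref{SP}, and let $f_1,\dots,f_m$ be locally Lipschitz relative to $\Omega$ around $\bar x$. Then
\begin{equation}\label{F}
0\in\partial_{\Omega,K}f_1(\bar x)+\dots+\partial_{\Omega,K}f_m(\bar x)
\end{equation}
holds with $K=\sigma_m(\Omega)$, and hence with $K=2-2/m$.

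{\rm(ii)} Let $\Omega$ be convex. If some $K$-bounded subdifferential on $\Omega$ satisfies the Fermat rule for $m$ summands, then $K\ge\sigma_m(\Omega)$.
\end{thm}

The proof uses the following decoupling lemma, which will also give the sum rule.

\begin{lem}\label{decouple}
Let $\ell_i>0$ be a modulus of $f_i$ around $\bar x\in\Omega$ for $i=1,\dots,m$. Let $x^*\in X^*$, $K\ge1$ and $0<\epsilon\le1$. Suppose that $\bar x$ is a local minimizer of $\sum_if_i-x^*+\epsilon\|\cdot-\bar x\|$ on $\Omega$, and that
\begin{equation}\label{H}
\inf_{y\in\Omega}\Big\{\|x^*\|\,\|y-z\|+\sum_i\ell_i\|y-a_i\|\Big\}\le K\sum_i\ell_i\|z-a_i\|
\end{equation}
for all $a_1,\dots,a_m\in\Omega$ and $z\in X$. Then there are $x_i\in\Omega\cap\B(\bar x,\epsilon)$ and $x_i^*\in\widehat\partial(f_i)_\Omega(x_i)$ such that
\[
\|x_i^*\|\le K\ell_i+(K+L+3)\epsilon\quad\text{and}\quad\Big\|x^*-\sum_ix_i^*\Big\|\le(m+2)\epsilon .
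\]
\end{lem}

\begin{proof}
We may assume that $\bar x=0$ and $f_i(0)=0$. Put $K':=K+\epsilon+\epsilon(K+2)/L$. On $X^{m+1}$ with the sum norm, consider
\[
g(a,z):=\sum_i(f_i)_\Omega(a_i),\qquad h(a,z):=K'\sum_i\ell_i\|a_i-z\|-\langle x^*,z\rangle+\epsilon\|z\| .
\]
The function $g$ is lower semicontinuous around the origin, and $h$ is convex and Lipschitz.

We show that the origin is a local minimizer of $g+h$. Let $(a,z)$ be close to the origin with all $a_i\in\Omega$, and use the notation \eqref{not}. By \eqref{H}, there is $y\in\Omega$ with
\[
\|x^*\|\,\|y-z\|+\sum_i\ell_i\|y-a_i\|\le(K+\epsilon)S ;
\]
when $S=0$, take $y=z$. The triangle inequality gives $L\|y-z\|\le(K+2)S$, so $y$ is close to $0$ as well. Therefore
\begin{align*}
\sum_if_i(a_i)-\langle x^*,z\rangle&\ge\sum_if_i(y)-\langle x^*,y\rangle-(K+\epsilon)S\\
&\ge-\epsilon\|y\|-(K+\epsilon)S\ \ge\ -\epsilon\|z\|-K'S .
\end{align*}
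This says that $(g+h)(a,z)\ge0=(g+h)(0)$.

Apply Lemma~\ref{fuzzy} with $\eta=\epsilon$. Freezing all variables but one, we see that the resulting subgradient of $g$ has the form $(x_1^*,\dots,x_m^*,0)$, where $x_i^*\in\widehat\partial(f_i)_\Omega(x_i)$ and $x_i\in\Omega\cap\B(0,\epsilon)$. Let $(u_1^*,\dots,u_m^*,u^*)$ be the resulting subgradient of $h$. Then $\|x_i^*+u_i^*\|\le\epsilon$ and $\|u^*\|\le\epsilon$. Since $h$ is $K'\ell_i$-Lipschitz in $a_i$,
\[
\|x_i^*\|\le K'\ell_i+\epsilon\le K\ell_i+(K+L+3)\epsilon .
\]
Finally, $h(w+(d,\dots,d))-h(w)\le-\langle x^*,d\rangle+\epsilon\|d\|$ for all $w\in X^{m+1}$ and $d\in X$. Hence $\|\sum_iu_i^*+u^*+x^*\|\le\epsilon$, and so $\|x^*-\sum_ix_i^*\|\le(m+2)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-F}]
(i) For each $k\ge1$, apply Lemma~\ref{decouple} with
\[
x^*=0,\qquad K=\sigma_m(\Omega),\qquad\epsilon=1/k,\qquad\ell_i=\lip_\Omega f_i(\bar x)+1/k .
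\]
Condition \eqref{H} holds by Definition~\ref{def-sigma}. We obtain points $x_{ik}\to\bar x$ in $\Omega$ and subgradients $x_{ik}^*\in\widehat\partial(f_i)_\Omega(x_{ik})$ with
\[
\limsup_{k\to\infty}\|x_{ik}^*\|\le K\lip_\Omega f_i(\bar x),\qquad\sum_ix_{ik}^*\to0 .
\]
Along a subsequence, each $x_{ik}^*$ converges weakly to some $x_i^*$. Since $f_i(x_{ik})\to f_i(\bar x)$, we have $x_i^*\in\partial(f_i)_\Omega(\bar x)$. Moreover, $\|x_i^*\|\le K\lip_\Omega f_i(\bar x)$ and $\sum_ix_i^*=0$. This proves \eqref{F}. The bound $\sigma_m(\Omega)\le2-2/m$ is Proposition~\ref{medoid}(i).

(ii) Let $D$ be such a subdifferential, and let $a_i\in\Omega$, $\ell_i>0$ and $z\in X$. For $f_i:=\ell_i\|\cdot-a_i\|$, problem \eqref{SP} has a solution $\bar x$. Choose $x_i^*\in Df_i(\bar x)$ with $\sum_ix_i^*=0$. Then $\|x_i^*\|\le K\ell_i$. The subgradient inequality at $u=a_i$ gives $\ell_i\|\bar x-a_i\|\le\langle x_i^*,\bar x-a_i\rangle$. Because the $x_i^*$ add up to zero, we may replace $\bar x$ by $z$ in the sum of the right-hand sides:
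\[
\sum_i\ell_i\|\bar x-a_i\|\le\sum_i\langle x_i^*,z-a_i\rangle\le K\sum_i\ell_i\|z-a_i\| .
\]
Hence $\sigma_m(\Omega)\le K$.
\end{proof}

Combining this theorem with Theorem~\ref{thm-hyp} gives the sharp constant of a space.

\begin{cor}\label{cor-main}
For $K\ge1$, the following statements are equivalent:

{\rm(i)} $K\ge\lambda(X)$;

{\rm(ii)} condition \eqref{F} holds for all $m\ge2$ and all nonempty closed convex sets $\Omega\subset X$, at every local solution of \eqref{SP} around which the $f_i$ are locally Lipschitz relative to $\Omega$;

{\rm(iii)} every nonempty closed convex subset of $X$ carries a $K$-bounded subdifferential that satisfies the Fermat rule for any number of summands.

In {\rm(ii)} and {\rm(iii)}, the class of all such sets may be replaced by any one bounded smooth convex body.
\end{cor}

\begin{proof}
Theorems~\ref{thm-hyp} and~\ref{thm-F}(i) show that (i) implies (ii). Taking $D=\partial_{\Omega,K}$ shows that (ii) implies (iii). Theorems~\ref{thm-F}(ii) and~\ref{thm-hyp} show that (iii) implies (i). The same three steps apply to a single bounded smooth convex body.
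\end{proof}

By \eqref{lower-F} with $p\to\infty$, the universal constant $2-2/m$ cannot be lowered for $m\ge3$. For $m=2$ it equals $1$, so two relatively Lipschitz summands incur no loss on any closed set. On nonconvex sets, the passage from $\partial_\Omega$ to $\partial_{\Omega,1}$ is nevertheless needed.

\begin{exam}[\emph{A nonconvex set}]
In the Euclidean plane, let $\Omega$ be the union of the two nonnegative half-axes. Put $f_1(x):=x_1-x_2$ and $f_2(x):=-x_1/2+2x_2$. The origin minimizes $f_1+f_2$ on $\Omega$. For small $\epsilon$, neither function has a relative $\epsilon$-subgradient at the origin. The open half-axes contribute
\[
\partial_\Omega f_1(0)=\{(1,0),(0,-1)\},\qquad\partial_\Omega f_2(0)=\{(-1/2,0),(0,2)\}.
\]
Thus $0\notin\partial_\Omega f_1(0)+\partial_\Omega f_2(0)$. On the other hand, $\lip_\Omega f_1(0)=\sqrt2$ and $\lip_\Omega f_2(0)=\sqrt{17}/2$. So $(1/2,-1)\in\partial_{\Omega,1}f_1(0)$ and $(-1/2,1)\in\partial_{\Omega,1}f_2(0)$, in agreement with \eqref{F}.
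\end{exam}

We now determine the cost of removing both convexity assumptions from the sum rule of \cite[Theorem~4.2]{TCQ24}, when all the summands are relatively Lipschitz.

\begin{thm}\label{thm-S}
Let $m\ge2$.

{\rm(i)} Let $\Omega\subset X$ be closed, and let $f_1,\dots,f_m$ be locally Lipschitz relative to $\Omega$ around $\bar x\in\Omega$. With $K=3-2/m$, we have
\[
\partial_\Omega(f_1+\dots+f_m)(\bar x)\subset\partial_{\Omega,K}f_1(\bar x)+\dots+\partial_{\Omega,K}f_m(\bar x).
\]

{\rm(ii)} For each $K\in[1,3-2/m)$, there are $p\in(1,\infty)$, a hyperplane $\Omega$ of $\ell_p^{m+1}$ and linear functions $f_1,\dots,f_m$ such that
\[
\partial_\Omega(f_1+\dots+f_m)(0)\not\subset Df_1(0)+\dots+Df_m(0)
\]
for every $K$-bounded subdifferential $D$ on $\Omega$.
\end{thm}

\begin{proof}
(i) Put $F:=\sum_if_i$ and take $x^*\in\partial_\Omega F(\bar x)$. There are $\epsilon_k\downarrow0$, points $x_k\to\bar x$ in $\Omega$, and $x_k^*\in\widehat\partial^{\epsilon_k}_\Omega F(x_k)$ converging weakly to $x^*$. Let $\ell_{ik}:=\lip_\Omega f_i(\bar x)+1/k$ and $L_k:=\sum_i\ell_{ik}$. After passing to a subsequence of $(\epsilon_k,x_k,x_k^*)$, we may assume that $\ell_{ik}$ is a modulus of $f_i$ around $x_k$ and that $\epsilon_k':=2\epsilon_k(1+L_k)\le1/2$.

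By Lemma~\ref{basic}, $\|x_k^*\|\le L_k+\epsilon_k'$. Choose a multiple $\tilde x_k^*$ of $x_k^*$ with $\|\tilde x_k^*\|\le L_k$ and $\|\tilde x_k^*-x_k^*\|\le\epsilon_k'$. By the same lemma, $x_k$ is a local minimizer on $\Omega$ of
\[
F-\tilde x_k^*+2\epsilon_k'\|\cdot-x_k\| .
\]
Proposition~\ref{medoid}(i) with $\theta=1$ shows that \eqref{H} holds for $\tilde x_k^*$, the moduli $\ell_{ik}$ and $K=3-2/m$. Apply Lemma~\ref{decouple} at $x_k$ with $\epsilon=2\epsilon_k'$. We obtain points $x_{ik}\to\bar x$ in $\Omega$ and subgradients $x_{ik}^*\in\widehat\partial(f_i)_\Omega(x_{ik})$ with
\[
\limsup_{k\to\infty}\|x_{ik}^*\|\le K\lip_\Omega f_i(\bar x),\qquad\Big\|x_k^*-\sum_ix_{ik}^*\Big\|\to0 .
\]
Passing to weakly convergent subsequences gives $x^*=\sum_ix_i^*$ with $x_i^*\in\partial_{\Omega,K}f_i(\bar x)$.

(ii) Number the coordinates from $0$ to $m$, and fix $0<\gamma<m$. Put
\[
\nu:=\gamma e_0-\sum_{j=1}^me_j,\qquad\Omega:=\ker\nu,\qquad f_i(x):=x_i\quad(i=1,\dots,m).
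\]
Then $\lip_\Omega f_i(0)\le1$ and $Df_i(0)\subset e_i+\R\nu$. Let $\tau:=1/(1+\gamma^pm^{1-p})$ and
\[
x^*:=\sum_{j=1}^me_j+\tau\nu=(\tau\gamma,1-\tau,\dots,1-\tau).
\]
This functional agrees with $\sum_if_i$ on $\Omega$. The vector $J^{-1}(x^*)$ is a positive multiple of
\[
\big((\tau\gamma)^{q-1},(1-\tau)^{q-1},\dots,(1-\tau)^{q-1}\big).
\]
It lies in $\Omega$, because the choice of $\tau$ gives $\gamma^q\tau^{q-1}=m(1-\tau)^{q-1}$. As $T(0,\Omega)=\Omega$, we conclude that $x^*\in\partial_\Omega(\sum_if_i)(0)$.

Suppose that $x^*=\sum_i(e_i+t_i\nu)$ with $e_i+t_i\nu\in Df_i(0)$. Then $\sum_it_i=\tau$, so $t_i\ge\tau/m$ for some $i$. For this index,
\[
\|e_i+t_i\nu\|_1=\gamma t_i+|1-t_i|+(m-1)t_i\ge1+(m-2+\gamma)\frac\tau m .
\]
It follows that
\[
K\ge(m+1)^{-1/p}\Big(1+(m-2+\gamma)\frac\tau m\Big).
\]
Since $\gamma<m$, we have $\tau\to1$ as $p\to\infty$, and the right-hand side tends to $2+(\gamma-2)/m$. Choosing first $\gamma$ close to $m$ and then $p$ large contradicts $K<3-2/m$.
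\end{proof}

\begin{remark}
For two summands, the sharp constant is thus $1$ in the Fermat rule and $2$ in the sum rule. The left-hand side in Theorem~\ref{thm-S}(i) is the subdifferential of \cite{TCQ24}. We do not claim a sum rule with $\partial_{\Omega,K}$ on both sides.
\end{remark}

\section{Sharp Constants in Classical Spaces}

This section evaluates the best constant in the Fermat rule on convex sets. We use the sharp inequality for centered moments \cite{Fra90,Mor09}: for $1<p<\infty$, every real random variable $\xi$ with a finite $p$-th moment satisfies
\begin{equation}\label{moment}
\mathbb E|\xi-\mathbb E\xi|^p\le C_p^{\,p}\,\mathbb E|\xi|^p,
\end{equation}
where $C_p$ is given by \eqref{Cp}. For $X=L_p[0,1]$, the next theorem also follows from Corollary~\ref{cor-main} and the value of $\lambda(X)$ found in \cite{Fra90,Rol90}. We give a direct argument, which covers subspaces and exhibits extremal problems.

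\begin{thm}\label{thm-Lp}
Let $1<p<\infty$, and let $X$ be a closed subspace of some $L_p(\mu)$ that contains $\ell_p^m$ isometrically for every $m$. Then the statements of Corollary~\ref{cor-main} hold if and only if $K\ge C_p$. In particular, if $K<C_p$, no $K$-bounded subdifferential on the closed unit ball of $X$ satisfies the Fermat rule for all numbers of summands.
\end{thm}

\begin{proof}
By Theorem~\ref{thm-hyp}, it suffices to show that the supremum of $\sigma_m(\Omega)$ over $m$ and over closed convex sets equals $C_p$. The last assertion then follows because the unit ball of $X$ is a smooth convex body.

Let $\Omega$ be closed and convex, and let $a_i\in\Omega$, $\ell_i>0$ and $z\in X$. We may assume that $z=0$ and that all $r_i>0$. Put
\[
w_i:=\ell_ir_i^{1-p},\qquad y:=\frac{\sum_iw_ia_i}{\sum_iw_i}\in\Omega .
\]
Apply \eqref{moment} pointwise, with probabilities proportional to the $w_i$, and integrate with respect to $\mu$. This gives
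\[
\sum_iw_i\|a_i-y\|^p\le C_p^{\,p}\sum_iw_ir_i^p=C_p^{\,p}S .
\]
Since $\ell_i=w_i^{1/p}(\ell_ir_i)^{1/q}$, H\"older's inequality yields
\[
\sum_i\ell_i\|a_i-y\|\le\big(C_p^{\,p}S\big)^{1/p}S^{1/q}=C_pS .
\]
Hence $\sigma_m(\Omega)\le C_p$.

For the converse, let $t=k/m$ with integers $0<k<m$. Let $a\in\ell_p^m$ have $k$ coordinates equal to $(1-t)^{q-1}$ and the others equal to $-t^{q-1}$, and let $\alpha$ be the mean of its coordinates. Let $a_1,\dots,a_m$ be the cyclic shifts of $a$, and let $\Omega$ be their convex hull. The function $U(x):=\sum_i\|x-a_i\|$ is convex and invariant under shifts. The average of the shifts of any $y\in\Omega$ is $\alpha\one$. Therefore
\[
\min_\Omega U=m\|a-\alpha\one\|,\qquad U(0)=m\|a\| .
\]
With $d:=t^{q-1}+(1-t)^{q-1}$, a direct computation gives
\[
\|a\|^p=mt(1-t)\,d,\qquad\|a-\alpha\one\|^p=mt(1-t)\,d^p\big(t^{p-1}+(1-t)^{p-1}\big).
\]
Thus $\sigma_m(\Omega)\ge d^{1/q}(t^{p-1}+(1-t)^{p-1})^{1/p}$. The supremum of the right-hand side over rational $t\in(0,1)$ is $C_p$.
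\end{proof}

\begin{exam}[\emph{Lebesgue and Sobolev spaces}]
Theorem~\ref{thm-Lp} applies to $\ell_p$ and to every infinite-dimensional $L_p(\mu)$. It also applies to the Sobolev space $W^{1,p}(G)$ on a nonempty open set $G\subset\R^n$, with the norm $(\|u\|_p^p+\sum_j\|\partial_ju\|_p^p)^{1/p}$. Indeed, this space embeds isometrically into an $L_p$ space, and disjointly supported functions span isometric copies of $\ell_p^m$. We have $C_2=1$, $C_3\approx1.096$ and $C_4\approx1.212$.
\end{exam}

In finite dimensions, the dimension and the number of summands play the same role.

\begin{cor}
Let $m,n\ge2$. The least $K$ for which \eqref{F} holds in all $n$-dimensional normed spaces, for all closed convex sets and all $f_i$ and $\bar x$ as in Theorem~\ref{thm-F}{\rm(i)}, is
\[
2-\frac{2}{\min\{m,n\}} .
\]
\end{cor}

\begin{proof}
Bohnenblust \cite{Boh38} proved that $\lambda(X)\le2-2/n$ when $\dim X=n$. The upper bound therefore follows from Theorems~\ref{thm-hyp} and~\ref{thm-F}(i).

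Put $k:=\min\{m,n\}$. There is nothing more to prove if $k=2$. For $k\ge3$, let $\Omega\subset\ell_p^k$ be the hyperplane of Example~\ref{ex1}. By \eqref{lower-F} and Theorem~\ref{thm-F}(i), $\sigma_k(\Omega)\ge k^{-1/p}(2-2/k)$. This constant does not decrease when we regard $\Omega$ as a subset of $\ell_p^n$ and replace $k$ by $m$. Apply Theorem~\ref{thm-F}(ii) and let $p\to\infty$.
\end{proof}

Finally, three summands already rule out the constant $1$ in every non-Hilbert space of dimension at least three.

\begin{cor}
Let $\dim X\ge3$. Then $X$ is a Hilbert space if and only if every nonempty closed convex subset of $X$ carries a $1$-bounded subdifferential that satisfies the Fermat rule for three summands.
\end{cor}

\begin{proof}
If $X$ is a Hilbert space, then $\lambda(X)=1$ and Corollary~\ref{cor-main} applies. Conversely, Theorem~\ref{thm-F}(ii) gives $\sigma_3(\Omega)=1$ for $\Omega=\operatorname{conv}\{a_1,a_2,a_3\}$ and any three points $a_i$. So the function $\sum_{i=1}^3\|\cdot-a_i\|$ always has a global minimizer in $\operatorname{conv}\{a_1,a_2,a_3\}$. By the theorem of Ben\'itez, Fern\'andez and Soriano \cite{BFS02}, a real normed space of dimension at least three with this property is an inner product space.
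\end{proof}

\section{Concluding Remarks}

We determined how large the subgradients in the relative calculus of \cite{TCQ24} must be allowed to become, for relatively Lipschitz functions on closed subsets of reflexive spaces. The optimal universal factors are $2-2/m$ for the Fermat rule and $3-2/m$ for the sum rule. On each closed convex set, the optimal factor in the Fermat rule is $\sigma_m(\Omega)$, whichever subdifferential consistent with convex analysis is used. Its worst value in a given space is the hyperplane projection constant.

Three questions are not settled here. First, for an individual nonconvex set we prove only the upper bound $\sigma_m(\Omega)$. In a Hilbert space, the best factor for all closed sets and all $m$ lies between $1$ and $\sqrt2$ by Proposition~\ref{medoid}(ii), and we do not know its value. Second, the constant $3-2/m$ is shown to be optimal over all reflexive spaces, but we have not computed the best constant for the sum rule in a fixed $L_p$ with $p\ne2$. Third, the sets $\partial_{\Omega,K}f$ are defined through the Lipschitz modulus, so our upper bounds do not cover the merely lower semicontinuous summand allowed in \cite{TCQ24}. It would be interesting to obtain the same constants with a tangential condition that makes sense for such functions.

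\begin{thebibliography}{99}

\bibitem{BFS02} {\sc C.~Ben\'itez, M.~Fern\'andez, M.L.~Soriano}, {\em Location of the Fermat--Torricelli medians of three points}, Trans. Amer. Math. Soc., 354 (2002), 5027--5038.

\bibitem{Boh38} {\sc F.~Bohnenblust}, {\em Convex regions and projections in Minkowski spaces}, Ann. of Math., 39 (1938), 301--308.

\bibitem{BZ05} {\sc J.M.~Borwein, Q.J.~Zhu}, {\em Techniques of Variational Analysis}, Springer, New York, 2005.

\bibitem{Cla83} {\sc F.H.~Clarke}, {\em Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{Dur94} {\sc R.~Durier}, {\em The Fermat--Weber problem and inner product spaces}, J. Approx. Theory, 78 (1994), 161--173.

\bibitem{FM00} {\sc S.P.~Fekete, H.~Meijer}, {\em On minimum stars and maximum matchings}, Discrete Comput. Geom., 23 (2000), 389--407.

\bibitem{Fra90} {\sc C.~Franchetti}, {\em The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant}, Boll. Un. Mat. Ital. B (7), 4 (1990), 803--821.

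\bibitem{MLYY21} {\sc K.W.~Meng, M.H.~Li, W.F.~Yao, X.Q.~Yang}, {\em Lipschitz-like property relative to a set and the generalized Mordukhovich criterion}, Math. Program., 189 (2021), 455--489.

\bibitem{Mor06} {\sc B.S.~Mordukhovich}, {\em Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MWY} {\sc B.S.~Mordukhovich, P.~Wu, X.~Yang}, {\em Relative well-posedness of constrained systems accompanied by variational calculus}, arXiv:2212.02727.

\bibitem{Mor09} {\sc T.F.~M\'ori}, {\em Sharp inequalities between centered moments}, J. Inequal. Pure Appl. Math., 10 (2009), Article 99.

\bibitem{QTY23} {\sc X.~Qin, V.D.~Thinh, J.-C.~Yao}, {\em On new generalized differentials with respect to a set and their applications}, arXiv:2307.15389.

\bibitem{Rol90} {\sc S.~Rolewicz}, {\em On projections on subspaces of codimension one}, Studia Math., 96 (1990), 17--19.

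\bibitem{TCQ24} {\sc V.D.~Thinh, T.D.~Chuong, X.~Qin}, {\em Non-subdifferentiability optimality and mean value theorems via new relative subdifferentials}, arXiv:2410.10065.

\bibitem{WH73} {\sc R.E.~Wendell, A.P.~Hurter}, {\em Location theory, dominance, and convexity}, Oper. Res., 21 (1973), 314--320.

\end{thebibliography}

\end{document}
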